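# The price of never underestimating: lower bounds for range queries on linear sketches

Claude

*Autonomous unpublished manuscript*

**Abstract**

The count-min sketch answers range queries on a non-negative vector $\boldsymbol a$ of dimension $n$ to within $\varepsilon\|\boldsymbol a\|_1$, never underestimates, and uses $O(\varepsilon^{-1}\log^2 n)$ counters. Sketches that may err in both directions need only $O(\varepsilon^{-1}\log^{3/2}n)$. We show that this saving is incompatible with the one-sided guarantee. For $n^{-0.99}\le\varepsilon\le c/\log^{14}n$, every linear sketch that never underestimates and is accurate with probability $2/3$ needs $\Omega(\varepsilon^{-1}\log^2n)$ counters, whatever its estimator. In this range the count-min construction is therefore optimal. For larger $\varepsilon$, up to a small constant, we prove the same bound to within a factor $(\log\log n)^8$. The bounds carry over to one-sided median queries, and to the memory of linear sketches with bounded integer counts.

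## 1. Introduction

A stream of insertions and deletions defines a vector $\boldsymbol a=[a_1,\dots,a_n]$ of non-negative counts. A *linear sketch* stores only $A\boldsymbol a$, for a random matrix $A$ with few rows. From this it must estimate range sums $a[l,r]=a_l+\dots+a_r$ to within $\varepsilon\|\boldsymbol a\|_1$.

Cormode and Muthukrishnan [7] solved this problem with one count-min (CM) sketch for each length of dyadic range. Their estimate is never too small. An unlucky choice of hash functions can make it loose, but it remains a true upper bound. For constant failure probability the structure has $O(\varepsilon^{-1}\log^2n)$ counters. One logarithm is the number of sketches. The other arises because a query adds about $\log n$ errors, all of the same sign.

Later work reduced the second logarithm to its square root. With count sketches [6] in place of CM sketches the errors partly cancel, and $O(\varepsilon^{-1}\log^{3/2}n)$ counters suffice [5,12]. The answer is then no longer a guaranteed bound. We ask whether this exchange is forced: *must the errors of a sketch that never underestimates add up across scales?*

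Known lower bounds do not decide the question.

- One-sided error has been studied for norms and heavy hitters by Brody and Woodruff [4], and for point queries by Indyk, Narayanan and Woodruff [10]. For $L_1$ error the latter bound is $\Omega(1/\varepsilon)$, with no dependence on $n$.
- For ranks and quantiles under deletions, Bulánek, Kumar, Meka, Nelson and Sarlós [5] prove a bound of roughly $\Omega(\varepsilon^{-1}\log n)$ words. It also applies to two-sided error, and no such bound can exceed $O(\varepsilon^{-1}\log^{3/2}n)$.

We show that the errors must add up. Suppose that $\varepsilon\ge n^{-0.99}$, and let $c$ be a small absolute constant. Our results are:

1. For $\varepsilon\le c/\log^{14}n$, the smallest one-sided linear sketch for range queries has $\Theta(\varepsilon^{-1}\log^2n)$ counters. So one-sidedness costs a factor $\Omega(\sqrt{\log n})$.
2. For every $\varepsilon\le c$, including constant $\varepsilon$, it has $\Omega(\varepsilon^{-1}\log^2n/(\log\log n)^8)$ counters.
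3. The same bounds hold for a single one-sided median query. For range queries they also hold in words of memory, when the counts are integers whose total is limited to some $W\ge n^8$.
4. In the range of (1), the lower bound also holds for two-sided sketches whose estimate is linear in the counters and has expected absolute error at most $\varepsilon\|\boldsymbol a\|_1$.

Some restrictions should be kept in mind.

- The lower bounds are for linear sketches. The matrix and the estimator are otherwise arbitrary, and need not involve hashing or dyadic ranges. Without deletions, a non-linear deterministic summary of $O(1/\varepsilon)$ words exists [9].
- We obtain matching bounds only in the range of (1). The results are asymptotic, and we have not optimized the constants or the exponents $14$ and $8$.

Section 2 fixes the model. Section 3 turns a sketch into a low-rank approximation of the triangular matrix of ones, and Section 4 bounds the rank of such approximations. Section 5 gives the applications, Section 6 compares our bounds and methods with earlier ones, and Section 7 concludes.

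## 2. Preliminaries

Logarithms are to base 2, and $[P]$ is $1$ if $P$ holds and $0$ otherwise. Throughout,
$$\ell=\log(\varepsilon n),\qquad \kappa=10^{-4}.$$
All implied constants are absolute. Our lower bounds need only the prefix queries $a[1,y]$.

In a *linear sketch with $m$ counters*, a random seed determines a real $m\times n$ matrix $A$ and an estimator. The estimate $\hat a[1,y]$ may be any function of the seed, $A\boldsymbol a$ and $y$. We do not charge for the seed. Following [10], we call this a *one-sided $\varepsilon$-sketch* if:

- for every seed, every real vector $\boldsymbol a\ge0$ and every $y$, we have $\hat a[1,y]\ge a[1,y]$;
- for each fixed $\boldsymbol a\ge0$ and $y$, we have $\hat a[1,y]\le a[1,y]+\varepsilon\|\boldsymbol a\|_1$ with probability at least $2/3$.

Let $m(n,\varepsilon)$ be the least number of counters in such a sketch. Integer inputs are treated in Section 5.1.

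For $\ell\ge1$, the construction of [7] gives
$$m(n,\varepsilon)=O(\ell^2/\varepsilon).\tag{1}$$
Indeed, count the $O(1/\varepsilon)$ dyadic ranges of length $2^{\lfloor\ell\rfloor}$ exactly. For each shorter dyadic length, hash the ranges into $\lceil3\ell/\varepsilon\rceil$ counters. A prefix uses at most one range of each shorter length. Its expected error is at most $\varepsilon\|\boldsymbol a\|_1/3$, and the Markov inequality applies. Doubling the width handles arbitrary ranges.

## 3. Staircase matrices

### 3.1. Definitions

A *$(K,L)$-forest* is a row of $K$ complete 4-ary trees of depth $L$. Its leaves are ordered from left to right, and a node is identified with its interval of leaves. For a matrix $X$ with rows and columns indexed by the leaves, we use the following notation.

- $X(I,J)$ is the mean of $X$ over $I\times J$, and $\langle X\rangle$ is the mean of all entries.
- $\operatorname{far}(X)$ is the mean, over all $x,y$, of $|X(x,y)|\cdot[x,y\text{ lie in different trees}]$.
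- $\operatorname{near}_j(X)$ is the average of $|X|(I,I)$ over the nodes $I$ of depth $j$, for $0\le j<L$.

Absolute values and squares of matrices are taken entrywise. Note that
$$\langle|X|\rangle=\operatorname{far}(X)+\operatorname{near}_0(X)/K.$$

A *staircase* with weights $\alpha(x),\beta(y)\in[0,1]$ is a matrix $G$ with $G(x,y)=\alpha(x)\beta(y)[x<y]$ for $x\ne y$, and with diagonal entries in $[0,1]$. Its *deficit* $\operatorname{def}(G)$ is the mean of $1-\alpha$ plus the mean of $1-\beta$.

To *erase* a row or column is to set it, and its weight, to zero. Erasing, and averaging over disjoint intervals, both take staircases to staircases. Neither increases the rank of a matrix.

For nodes $I,J$ with children $I_1,\dots,I_4$ and $J_1,\dots,J_4$, put
$$\partial X(I,J)=X(I_1,J_2)-X(I_3,J_2)-X(I_1,J_4)+X(I_3,J_4).$$
For a staircase with unit weights this is $1$ if $I=J$, and $0$ if $I$ and $J$ are disjoint. For any list of nodes, the matrix of values $\partial X(I,J)$ has rank at most that of $X$.

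### 3.2. From a sketch to a matrix

We use linear programming duality, as in [10]. The hard input depends on the query, and has equal mass at every scale around it.

**Lemma 1.** *If $K4^L\le n$, there is a matrix $F$ on the $(K,L)$-forest, of rank at most $9m(n,\varepsilon)$, of the form*
$$F(x,y)=\beta(y)[x\le y]+R(x,y).$$
*Here $\beta$ takes values in $\{0,1\}$ and has mean at least $1-\kappa$, the matrix $R$ is non-negative, and*
$$\langle|R|\rangle+\frac1L\sum_{j<L}\operatorname{near}_j(R)\le2\varepsilon.\tag{2}$$

**Proof.** Identify the leaves with the first $K4^L$ items. Taking the minimum of nine independent sketches reduces the failure probability below $\kappa$.

For a leaf $y$, let $\boldsymbol a^y$ be the uniform distribution on all leaves, plus $1/L$ times the uniform distribution on each of the $L$ proper ancestors of $y$. Then $\|\boldsymbol a^y\|_1=2$. Call $y$ good if the query $[1,y]$ on $\boldsymbol a^y$ is answered with error at most $2\varepsilon$. Fix a seed for which at least a fraction $1-\kappa$ of the leaves are good, and let $\beta$ indicate these leaves.

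The estimate is an upper bound for every non-negative vector with the same sketch. So for good $y$,
$$\max\{b[1,y]:\ \boldsymbol b\ge0,\ A\boldsymbol b=A\boldsymbol a^y\}\le a^y[1,y]+2\varepsilon .$$
By duality, the row space of $A$ contains a vector $f$ with $f(x)\ge[x\le y]$ for all $x$ and $\sum_xa^y_x(f(x)-[x\le y])\le2\varepsilon$. Take this as column $y$ of $F$, and take the zero column when $y$ is not good. Averaging over $y$ gives (2). $\square$

### 3.3. Two facts about rank

The first fact combines the standard trace bound [1] with the deletion method. A version for $L_1$ row sums appears in [10].

**Lemma 2.** *Let $T$ be an $N\times N$ matrix with all $|T_{ii}|\ge1$, and let $Z=\sum_{i,j}\min(T_{ij}^2,1)$. Then $\operatorname{rank}T\ge N^2/(16Z)$.*

**Proof.** Scale the columns so that $T_{ii}=1$; this does not increase $Z$. Keep each index independently with probability $p=N/(4Z)$. Let $U$ count the kept indices, and let $V$ be the sum of $\min(T_{ij}^2,1)$ over kept $i\ne j$. Since $\mathsf E(U-2V)\ge pN-2p^2Z=pN/2$, some outcome has $U-2V\ge pN/2$.

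Discard one index from each kept pair with $|T_{ij}|>1$. There remain $s\ge U-V\ge V+pN/2$ indices. Their submatrix has trace $s$ and squared Frobenius norm at most $s+V\le2s$. Its rank is therefore at least $s^2/(2s)\ge pN/4$. $\square$

The second fact is a form of the familiar principle that few rows of a low-rank matrix have high leverage.

**Lemma 3.** *Let $X$ be an $N\times N$ matrix of rank at most $r$, let $H>0$, and let $z=\langle\min(X^2/H^2,1)\rangle$. By erasing at most a fraction $4\sqrt{rz}$ of the rows, and the same fraction of the columns, all entries can be made smaller than $H$ in absolute value.*

**Proof.** Assume $z>0$, and put $t=\sqrt{z/r}/4$. Erase the columns on which $\min(X^2/H^2,1)$ has mean above $t$. They form a fraction at most $z/t=4\sqrt{rz}$.

Let $D$ be the set of rows $x$ that still have an entry with $|X(x,y_x)|\ge H$. If $D$ is non-empty, apply Lemma 2 to the matrix $X(x,y_{x'})/H$, indexed by $x,x'\in D$. Here $Z\le|D|tN$, so $|D|\le16rtN=4\sqrt{rz}\,N$. Erase these rows. $\square$

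## 4. Lower bounds for range queries

### 4.1. A tight bound for small $\varepsilon$

**Theorem 1.** *There is a constant $c>0$ such that, if $\ell\ge32$ and $\varepsilon\le c/\ell^{14}$, then*
$$m(n,\varepsilon)=\Theta(\ell^2/\varepsilon).$$

The main step halves the depth of the forest while dividing the error between different trees by almost four. After about $\log L$ such steps this error is $O(\varepsilon/L^2)$, and Lemma 2 gives rank $\Omega(L^2/\varepsilon)$.

Small errors are set aside as we go. A *decomposition* is an expression $F=G+R+B$ in which $G$ is a staircase and $B$ vanishes on pairs of leaves in the same tree. Erasures apply to all four matrices.

*Halving procedure*

The input is a decomposition on a $(K,2h)$-forest, with thresholds $0<\lambda\le\tau$. Let $e$ equal $|R|$ on pairs in different trees and $0$ elsewhere, so that $\langle e\rangle=\operatorname{far}(R)$. For a node $I$ of depth at least $h$, let $I^{(1)}$ be the node of depth $h$ containing it.

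1. Each tree $t$ independently picks a uniform node $P_t$ of depth $h$ and a uniform *type* in $\{1,2\}$. A tree of type 1 is cut off at depth $h$. A tree of type 2 is replaced by the subtree at $P_t$. This gives a $(K,h)$-forest whose leaves are nodes of the old forest. Replace each matrix by its means over pairs of new leaves.
2. Erase row $I$ if $e(I,P_t)>\lambda$ or $e(I^{(1)},P_t)>\lambda$ for some $t$. Erase column $J$ if $e(P_t,J)>\lambda$ for some $t$.
3. For $I,J$ in different trees with $e(I,J)\le\tau$, move the entry of $R$ into $B$.

Call the result $F'=G'+R'+B'$.

**Lemma 4.** *Suppose $|R|\le H$. Then $\operatorname{rank}F'\le\operatorname{rank}F$, $\max|B'|\le\max|B|+\tau$, and*

- (a) $\mathsf E\operatorname{far}(R')\le\frac14(1+H\lambda/\tau^2)\operatorname{far}(R)$;
- (b) $\mathsf E\operatorname{def}(G')\le\operatorname{def}(G)+3K\operatorname{far}(R)/\lambda$;
- (c) $(\mathsf E\langle B'^2\rangle)^{1/2}\le\langle B^2\rangle^{1/2}+(\tau\operatorname{far}(R))^{1/2}$;
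- (d) $\mathsf E\operatorname{near}_j(R')\le\frac12(\operatorname{near}_j(R)+\operatorname{near}_{h+j}(R))$ *for $j<h$.*

**Proof.** The first two claims are immediate. For an old leaf $x$ put $x^{(2)}=x$. A uniform new leaf in a tree of type $i$ is distributed as $x^{(i)}$, for a uniform old leaf $x$ of that tree. Different trees make independent choices.

For (a), take independent uniform leaves $x,y$ of the old forest, and let $e_{ij}=e(x^{(i)},y^{(j)})$. Define the events
$$\begin{aligned}
W_{11}&=\{e_{11}>\tau\},& W_{12}&=\{e_{12}>\tau,\ e_{11}\le\lambda\},\\
W_{21}&=\{e_{21}>\tau,\ e_{11}\le\lambda\},& W_{22}&=\{e_{22}>\tau,\ \max(e_{11},e_{12},e_{21})\le\lambda\}.
\end{aligned}$$
By steps 2 and 3, an entry of $R'$ between different trees of types $i$ and $j$ vanishes unless $W_{ij}$ holds. Each pair of types has probability $1/4$, and $W_{ij}$ is determined by $x^{(i)}$ and $y^{(j)}$. Hence
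$$\mathsf E\operatorname{far}(R')\le\frac14\sum_{i,j}\mathsf E\big(e_{ij}[W_{ij}]\big)=\frac14\,\mathsf E\Big(e(x,y)\sum_{i,j}[W_{ij}]\Big).$$
As $\lambda\le\tau$, the only two of these events that can occur together are $W_{12}$ and $W_{21}$. So the last expectation is at most $\langle e\rangle+H\Pr[W_{12}\cap W_{21}]$.

Given $x^{(1)}$ and $y^{(1)}$, the variable $e_{12}$ depends only on $y$, and $e_{21}$ only on $x$. They are thus independent, and both have mean $e_{11}$. By the Markov inequality,
$$\Pr[W_{12}\cap W_{21}]\le\mathsf E\big([e_{11}\le\lambda]\,e_{11}^2/\tau^2\big)\le\lambda\langle e\rangle/\tau^2 .$$
This proves (a).

For (b), step 1 preserves the expected deficit. For a uniform new leaf $I$ we have $\sum_t\mathsf E\,e(I,P_t)=K\langle e\rangle$, and likewise for the other two tests. So each test erases an expected fraction at most $K\langle e\rangle/\lambda$.

For (c), averaging does not increase the expected mean square of $B$, because $B$ is supported between different trees. An entry moved in step 3 has square at most $\tau e(I,J)$. Now apply the triangle inequality in $L_2$.

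For (d), a uniform new node of depth $j$ is a uniform old node of depth $j$ or $h+j$, with equal probability. No step increases the mean of $|R|$ on its square. $\square$

We iterate this procedure. The next statement allows errors of either sign.

**Lemma 5.** *Let $Q\ge2$ be a power of two, let $0<\varepsilon\le\kappa^4/(30Q^{14})$, and put*
$$L=15Q-14,\qquad K=\lfloor\kappa^3/(2\varepsilon Q^{12})\rfloor .$$
*Suppose $F=G+R$ on the $(K,L)$-forest, where $G$ is a staircase of deficit at most $\kappa$ and $R$ satisfies (2). Then $\operatorname{rank}F=\Omega(Q^2/\varepsilon)$.*

**Proof.** Put $M=KQ^{14}$. Since $K\ge1$,
$$\kappa^3Q^2/(4\varepsilon)\le M\le\kappa^3Q^2/(2\varepsilon).$$
We may assume $\operatorname{rank}F\le M$.

We perform one round for each $q=Q,Q/2,\dots,2$. Before round $q$ we have a random decomposition on an $(M/q^{14},\,15q-14)$-forest, of rank at most $\operatorname{rank}F$, such that $|B|\le1$ and
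$$\mathsf E\operatorname{far}(R)\le\psi_q\frac{\kappa^3q^2}{M},\qquad \mathsf E\operatorname{near}_j(R)\le\frac{\kappa^4}{Q^{13}}\ \text{ for all }j,\qquad \mathsf E\langle B^2\rangle\le\frac1M,\tag{3}$$
where $\psi_q\le2$. Initially this holds with $B=0$ and $\psi_Q=1$, because (2) gives $\operatorname{near}_j(R)\le2\varepsilon L\le30\varepsilon Q$. Under (3), pairs within a tree contribute at most $\kappa^4q/M$ to $\mathsf E\langle|R|\rangle$.

A round has three steps.

*Trim.* Let $N$ be the number of leaves. If $N\le M$, put $S=G$. Otherwise cut the leaves into at most $M$ intervals of length at most $2N/M$, and obtain $S$ from $G$ by zeroing the diagonal blocks. In both cases $\operatorname{rank}S\le M$, $|G-S|\le1$ and $\langle(G-S)^2\rangle\le2/M$.

Apply Lemma 3 to $R+B+(G-S)$, which has rank at most $2M$, with $H=q^4/\kappa$. We have
$$z\le\frac{3\langle|R|\rangle}H+\frac{3(\langle B^2\rangle+2/M)}{H^2},\qquad\text{so}\qquad \mathsf Ez\le\frac{18\kappa^2}{Mq^2}.$$
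The erasures raise the expected deficit by at most $8\sqrt{2M\,\mathsf Ez}\le48\kappa/q$. They preserve (3), and afterwards $|R|\le H+2\le2H$.

*Halve.* Apply Lemma 4 with $\tau=q^{-3}$ and $\lambda=\kappa^2q^{-11}$. The effects are as follows.

- The bound on $\mathsf E\operatorname{far}(R)$ is multiplied by $(1+2\kappa/q)/4$.
- The expected deficit grows by at most $6\kappa/q$.
- $\max|B|$ grows by at most $q^{-3}$, and $(\mathsf E\langle B^2\rangle)^{1/2}$ by at most $\sqrt{2\kappa^3/(qM)}$.
- The bounds on $\mathsf E\operatorname{near}_j(R)$ persist.

*Split.* Regard the nodes of depth 7 as roots. The number of trees is multiplied by $2^{14}$ and the depth becomes $15(q/2)-14$, as required. Some pairs within a tree become pairs in different trees, which adds at most $\kappa^4q/M$ to $\mathsf E\operatorname{far}(R)$. The new $\operatorname{near}_j$ is the old $\operatorname{near}_{j+7}$.

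We may therefore take
$$\psi_{q/2}=(1+2\kappa/q)\psi_q+4\kappa/q\le\psi_q+8\kappa/q .$$
Over all rounds $\sum1/q\le1$, so $\psi_q$ stays below $2$. Likewise $\sum q^{-3}<1$ and $\sum\sqrt{2\kappa^3/q}<1$, so both bounds on $B$ persist. The expected deficit stays below $55\kappa$.

At the end there are $M$ trees of depth 1. By the Markov inequality, some outcome has
$$\operatorname{def}(G)\le275\kappa,\quad\operatorname{near}_0(R)\le5\kappa^4,\quad\operatorname{far}(R)\le5/M,\quad\langle B^2\rangle\le5/M .$$
Keep a tree if all its weights are at least $1/2$ and all 16 of its entries of $R$ are at most $1/32$ in absolute value. The fraction of trees lost is at most $8\operatorname{def}(G)+512\operatorname{near}_0(R)<1/2$.

On the kept trees, divide each row and column of $G+R+B$ by its weight. Let $T$ be the matrix obtained by applying $\partial$ to pairs of roots. The staircase contributes the identity matrix to $T$, and the other terms change a diagonal entry by at most $4\cdot4/32=1/2$. Off the diagonal,
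$$\sum_{t\ne u}\min(4T_{tu}^2,1)=O\big(M^2(\operatorname{far}(R)+\langle B^2\rangle)\big)=O(M).$$
Lemma 2, applied to $2T$, gives rank $\Omega(M)$. $\square$

**Proof of Theorem 1.** Take the largest power of two $Q$ with $2(15Q-14)\le\ell$. Then $Q\ge2$ and $\ell/60\le Q\le\ell$. With $c=\kappa^4/30$, the condition on $\varepsilon$ in Lemma 5 holds. Also $K\le1/\varepsilon$ and $4^L\le\varepsilon n$, so $K4^L\le n$. Lemmas 1 and 5 give the lower bound, and (1) matches it. $\square$

### 4.2. Larger values of $\varepsilon$

The splitting step above needs the errors within a tree to be very small. A different argument avoids this requirement, at the cost of a power of $\log\ell$.

**Theorem 2.** *If $\varepsilon\le10^{-4}$ and $\ell$ exceeds an absolute constant, then*
$$m(n,\varepsilon)=\Omega\big(\ell^2/(\varepsilon\log^8\ell)\big).$$

We need a relative of the square function inequalities for two-parameter martingales. Its proof is a quantitative form of a convexity argument of Latała and Oleszkiewicz [11].

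**Lemma 6.** *Let $0\le X\le H$, where $H\ge4$. Let $x$ and $y$ be independent uniform leaves of nodes $I$ and $J$. Let $I=I^0\supset I^1\supset\cdots$ and $J=J^0\supset J^1\supset\cdots$ be the nodes containing them at two fixed increasing sequences of depths. Put $f_{ij}=X(I^i,J^j)$, with $f_{ij}=0$ if $i$ or $j$ is $-1$. Let*
$$D_{ij}=f_{ij}-f_{i-1,j}-f_{i,j-1}+f_{i-1,j-1},$$
*and let $\mu_{ij}$ be the largest of these four values of $f$. Then*
$$\sum_{i,j\ge0}\mathsf E\frac{D_{ij}^2}{1+\mu_{ij}}\le8(\log H)^2\,X(I,J).$$

**Proof.** By continuity we may assume $X>0$. Put $p=1+1/\log H$ and
$$\Delta_{ij}=\mathsf E\big(f_{ij}^p-f_{i-1,j}^p-f_{i,j-1}^p+f_{i-1,j-1}^p\big).$$
The sum of the $\Delta_{ij}$ telescopes, and is at most $H^{p-1}X(I,J)=2X(I,J)$. Since $\mu^{p-2}\ge1/(1+\mu)$, it suffices to show that
$$\Delta_{ij}\ge\tfrac14(p-1)^2\,\mathsf E\big(D_{ij}^2\,\mu_{ij}^{p-2}\big).\tag{4}$$
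This is clear for $i=j=0$. For the other cases, let $\Psi(a,b)=a^{p-2}b^2$ and
$$\Phi(u,v)=v^p-u^p-pu^{p-1}(v-u)=p(p-1)\int_0^1(1-s)\,\Psi(u+s(v-u),\,v-u)\,ds .$$
The array $f_{ij}$ is a martingale in each index. So for $j\ge1$ we have $\Delta_{0j}=\mathsf E\,\Phi(f_{0,j-1},f_{0j})$, and the integral gives (4). The case $j=0$ is symmetric.

For $i,j\ge1$,
$$\Delta_{ij}=\mathsf E\big(\Phi(f_{i,j-1},f_{ij})-\Phi(f_{i-1,j-1},f_{i-1,j})\big).$$
Writing $\zeta=b\dot a/a$, the second derivative of $\Psi$ in the direction $(\dot a,\dot b)$ is
$$a^{p-2}\big(2\dot b^2-4(2-p)\zeta\dot b+(2-p)(3-p)\zeta^2\big)\ \ge\ \frac{2(p-1)}{3-p}\,a^{p-2}\dot b^2\ \ge\ (p-1)a^{p-2}\dot b^2,$$
by minimizing over $\zeta$. On the segment from $(f_{i-1,j-1},f_{i-1,j})$ to $(f_{i,j-1},f_{ij})$ we have $\dot b=D_{ij}$ and $a\le\mu_{ij}$. So the second derivative of $\Phi$ along this segment is at least $\frac12(p-1)^2D_{ij}^2\mu_{ij}^{p-2}$. The first derivative at its start has mean zero given $I^{i-1}$ and $J^j$. Taylor's formula gives (4). $\square$

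*Sampling procedure*

Consider a $(K,L)$-forest with $L=3\cdot2^r$. We place *particles* on its nodes, and write $X(u,v)$ for the mean of $X$ over the nodes of particles $u$ and $v$.

Choose one depth uniformly from $\{0,\dots,2^r-1\}$. In each tree, place a particle of generation 0 at an independent uniform node of that depth. For $g=1,\dots,r$, every particle of generation $g-1$ has four children. Each child independently descends from its parent's node by $2^{r-g}$ or $2^{r-g+1}$ levels, chosen by a fair coin, to a uniform node at that depth.

The $K4^r$ particles of generation $r$ are called *final*. Their depths are at most $L-3$. Each final particle $u$ also has children $u_1,\dots,u_4$, of generation $r+1$, placed at the four children of its node.

**Proof of Theorem 2.** Take $K=\lfloor1/\varepsilon\rfloor$, $r=\lfloor\log(\ell/6)\rfloor$ and $L=3\cdot 2^r$, so that $K4^L\le n$. Let $F$ be given by Lemma 1. We may assume that its rank is at most $KL^2$.

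*Preparing the matrix.* Subtract $\beta(y)$ from $F(x,y)$ whenever the tree of $x$ precedes that of $y$. This changes the rank by at most $K$, and leaves a non-negative matrix of mean at most $3/K$. Apply Lemma 3 with $H=96L^2/\kappa^2$. It erases at most a fraction $\kappa$ of the rows and of the columns. The result $X$ satisfies
$$0\le X\le H,\qquad\langle X\rangle\le3/K,\qquad\operatorname{rank}X\le\operatorname{rank}F+K .$$
Put $Y(x,y)=X(x,y)-[x\le y]$. The average of $\operatorname{near}_j(Y)$ over $j$ is at most $2\varepsilon+3\kappa\le5\kappa$.

Run the sampling procedure, and let $u$ be a uniform particle of a given generation $g\le r$. Its depth takes each value with probability at most $3/L$, and its node is uniform given its depth. Hence
$$\mathsf E\,|Y|(u,u)\le15\kappa,\qquad\mathsf E\,X(u,u)\le2.\tag{5}$$

*Pairs of particles.* If $u$ and $v$ lie in different trees, their *base* is the pair of their ancestors in generation 0. Otherwise it is $(\gamma,\gamma)$, where $\gamma$ is their last common ancestor, possibly $u$ or $v$ itself. Writing $u^-$ for the parent of $u$, put
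$$D(u,v)=X(u,v)-X(u^-,v)-X(u,v^-)+X(u^-,v^-).$$
Terms containing $u^-$ are omitted if $u$ belongs to the base, and likewise for $v$. Put $w(u,v)=D(u,v)^2/(1+\mu)$, where $\mu$ is the largest value of $X$ that occurs in $D(u,v)$.

Suppose that $u$, $v$ and their base have generations $g$, $g'$ and $g_0$, all at most $r$. We claim that
$$\mathsf E\,w(u,v)=O(r^2)\,2^{2g_0-g-g'}\,\mathsf E\,X(\text{base}).\tag{6}$$
Condition on the nodes of the base. The two lines of descent are then independent. If $g>g_0$, the depth of $u^-$ is uniform on $2^{g-1-g_0}$ values spaced $2^{r-g+1}$ apart, and the step from $u^-$ to $u$ is no longer than this spacing. So, given its length, this step is uniform among $2^{g-1-g_0}$ non-overlapping intervals of depths. The same holds for $v$.

Apply Lemma 6 to the base, with the endpoints of these intervals among the chosen depths. A particle in the base corresponds to index 0. As $\log H=O(r)$, this proves (6). The same argument applies with $g=g'=r+1$ to the average of $w(u_i,v_j)$ over $i,j$, for distinct final particles $u,v$.

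For $u$ of generation $g\le r$, and for $g'\le g$, let $V(u,g')$ be the sum of $w(u,v)+w(v,u)$ over all $v$ of generation $g'$. In the tree of $u$, at most $4^{g'-g_0}$ such $v$ have their base in generation $g_0$. Every other tree contains $4^{g'}$ such $v$. So by (5), (6) and $K\langle X\rangle\le3$, a uniform $u$ of generation $g$ has
$$\mathsf E\,V(u,g')=O(r^3)\,2^{g'-g}.$$
For final $u$, let $u^{(g)}$ be its ancestor in generation $g$, and define
$$Z(u)=\sum_{g'\le g\le r}\sqrt{V(u^{(g)},g')},\qquad U(u)=\sum_{\text{final }v\ne u}\ \sum_{i,j}w(u_i,v_j).$$
For a uniform final $u$, it follows that $\mathsf EZ(u)=O(r^{5/2})$. The same count with $g=g'=r+1$ gives $\mathsf EU(u)=O(r^3)$.

*The rank bound.* Let $u\ne v$ be final. Let $\mu^*$ be the largest $X(u',v')$ with $u'$ and $v'$ on the lines of descent from the base to $u$ and to $v$. Each such value is a telescoping sum of terms $D$ along these lines. So
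$$\mu^*\le\sum_{u',v'}|D(u',v')|\le\sqrt{1+\mu^*}\sum_{u',v'}\sqrt{w(u',v')}\le\sqrt{1+\mu^*}\,\big(Z(u)+Z(v)\big).$$
It follows that $X(u,v)\le\mu^*\le1+(Z(u)+Z(v))^2$.

Next, $\partial X(u,v)$ is a signed sum of four of the $D(u_i,v_j)$, since the terms involving $u$ or $v$ cancel. By non-negativity, every value of $X$ occurring in these is at most $16X(u,v)$. Therefore
$$\partial X(u,v)^2=O\big(1+Z(u)^2+Z(v)^2\big)\sum_{i,j}w(u_i,v_j).\tag{7}$$
On the diagonal, $|\partial X(u,u)-1|\le16\,|Y|(u,u)$.

By (5) and the Markov inequality, there is an outcome in which at least half of the final particles satisfy
$$\partial X(u,u)\ge1/2,\qquad Z(u)=O(r^{5/2}),\qquad U(u)=O(r^3).$$
Restrict $2\,\partial X$ to these particles. By (7), the off-diagonal squares in each row sum to $O(r^8)$. Lemma 2 gives $\operatorname{rank}X=\Omega(K4^r/r^8)$. For large $r$ the same bound holds for $\operatorname{rank}F\ge\operatorname{rank}X-K$. $\square$

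For constant $\varepsilon\le10^{-4}$ this is $(\log n)^{2-o(1)}$, which exceeds the two-sided upper bound of [5] by a factor $(\log n)^{1/2-o(1)}$.

## 5. Applications of the lower bounds

### 5.1. Bounded integer counts

In practice counts are bounded integers, and a sketch may use modular arithmetic. To cover this, let each seed determine a homomorphism $\sigma$ from $\mathbb Z^n$ to an abelian group. Call a vector *admissible* if it is non-negative, integral and has total at most $W$. The sketch *uses $s$ bits* if each $\sigma$ takes at most $2^s$ values on admissible vectors.

The reduction below uses short kernel vectors, an idea also found in the lifting method of Gribelyuk et al. [8].

**Theorem 3.** *Let $n\ge3$, $\varepsilon\ge1/n$ and $W\ge n^8$. Suppose such a sketch uses $s$ bits and meets both guarantees of Section 2 on admissible vectors. Then*
$$s\ge\tfrac12\,(m(n,4\varepsilon)-1)\log W .$$

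**Proof.** Put $\rho=\lfloor\sqrt W\rfloor$. For a given seed, call $\boldsymbol z\in\mathbb Z^n$ short if $\sigma(\boldsymbol z)=0$ and $\|\boldsymbol z\|_\infty\le\rho$. Let $\mathcal Z$ be the real span of the short vectors.

Choose a set $C$ of coordinates whose unit vectors form a basis of a complement of $\mathcal Z$. The vectors supported on $C$ with entries in $\{0,\dots,\rho\}$ are admissible and have distinct sketches. Hence $|C|\le2s/\log W$.

So there is a real matrix $A$, with at most $2s/\log W+1$ rows, whose kernel consists of the vectors of $\mathcal Z$ with sum zero. Estimate $a[1,y]$ by the maximum of $a'[1,y]$ over $\boldsymbol a'\ge0$ with $A\boldsymbol a'=A\boldsymbol a$. This never underestimates.

To check accuracy, scale $\boldsymbol a$ so that $\|\boldsymbol a\|_1=W/2$, and let $\boldsymbol a'$ attain the maximum. Put $b_i=\lceil a_i\rceil+n\rho$. The vector $\boldsymbol b$ does not depend on the seed. Expand $\boldsymbol a'-\boldsymbol a$ in a basis of short vectors and round the coefficients. This gives an integer vector $\boldsymbol z$ with $\sigma(\boldsymbol z)=0$ and $\|\boldsymbol z-(\boldsymbol a'-\boldsymbol a)\|_\infty\le n\rho$.

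Then $\boldsymbol b+\boldsymbol z\ge\boldsymbol a'\ge0$. Both $\boldsymbol b$ and $\boldsymbol b+\boldsymbol z$ have total at most $W/2+n+2n^2\rho\le W$, so both are admissible, and they have the same sketch. With probability at least $2/3$, therefore,
$$a'[1,y]\le(b+z)[1,y]\le\hat b[1,y]\le b[1,y]+\varepsilon W\le a[1,y]+2\varepsilon W,$$
where we used $n+n^2\rho\le\varepsilon W$. The error is at most $4\varepsilon\|\boldsymbol a\|_1$. $\square$

Space in [7] is counted in words of $\log\max\{W,n\}$ bits. So in the range of Theorem 1, with a smaller $c$, the dyadic CM sketch is optimal in that measure too.

### 5.2. One-sided medians

A *one-sided median sketch* is a linear sketch that outputs an item $q$ which never lies beyond the median: for every seed and every $\boldsymbol a\ge0$, we have $a[1,q-1]\le\|\boldsymbol a\|_1/2$. For each fixed $\boldsymbol a$, it must also satisfy $a[1,q]\ge(1/2-\varepsilon)\|\boldsymbol a\|_1$ with probability at least $2/3$.

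**Theorem 4.** *For $\varepsilon\le1/12$, the least number of counters in a one-sided median sketch lies between $m(n,6\varepsilon)-1$ and $m(n,\varepsilon)+1$.*

**Proof.** In both directions we add a counter for $\|\boldsymbol a\|_1$.

Given a one-sided $\varepsilon$-sketch, output the largest $q$ with $\hat a[1,q-1]\le\|\boldsymbol a\|_1/2$, taking $\hat a[1,0]=0$. This is never beyond the median. Let $q^*$ be the least item with $a[1,q^*]\ge(1/2-\varepsilon)\|\boldsymbol a\|_1$. If the single query $[1,q^*-1]$ is answered accurately, then $q\ge q^*$.

Conversely, given a median sketch, estimate $a[1,y]$ by its maximum over the non-negative vectors $\boldsymbol a'$ with the same sketch. This is exact for $y=n$, so let $y<n$ and $\|\boldsymbol a\|_1=1$. Add mass at items $1$ and $n$ to obtain $\boldsymbol b$ with $\|\boldsymbol b\|_1=3$ and $b[1,y]=3/2-6\varepsilon$.

With probability at least $2/3$, the output on $\boldsymbol b$ exceeds $y$. The non-negative vector $\boldsymbol b+\boldsymbol a'-\boldsymbol a$ has the same total and produces the same output, so its sum over $[1,y]$ is at most $3/2$. Hence $a'[1,y]-a[1,y]\le6\varepsilon$. $\square$

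### 5.3. Linear estimators

Call an estimator *linear* if it is a linear combination of the counters, with coefficients that depend only on the seed and the query.

**Corollary 1.** *Let $n$ and $\varepsilon$ be as in Theorem 1. Suppose a linear sketch has a linear estimator with $\mathsf E\,|\hat a[1,y]-a[1,y]|\le\varepsilon\|\boldsymbol a\|_1$ for all $\boldsymbol a\ge0$ and all $y$. Then it has $\Omega(\ell^2/\varepsilon)$ counters, even if its errors have both signs.*

**Proof.** Let $F(x,y)$ be the estimate for the query $[1,y]$ on the $x$th unit vector. The rank of $F$ is at most the number of counters. Each entry of $R(x,y)=F(x,y)-[x\le y]$ has expected absolute value at most $\varepsilon$, so some seed satisfies (2). Apply Lemma 5 as in the proof of Theorem 1. $\square$

## 6. Comparison of bounds and techniques

Table 1 places our bounds among the earlier ones.

**Table 1.** Space for range queries with failure probability $1/3$ and $\varepsilon\ge n^{-0.99}$

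| Result | Ref. | Error | Space | Scope |
|---|---|---|---|---|
| Dyadic CM sketch | [7] | One-sided | $O(\varepsilon^{-1}\log^2n)$ | Linear sketch |
| Dyadic count sketch | [5], improving [12] | Two-sided | $O(\varepsilon^{-1}\log^{3/2}n)$ | Linear sketch |
| Lower bound | [10] | One-sided | $\Omega(\varepsilon^{-1})$ | Linear sketches, point queries |
| Lower bound | [5] | Either | $\Omega(\varepsilon^{-1}\log n)$ | Turnstile algorithms, polynomial counts |
| Theorem 1 | (this paper) | One-sided | $\Omega(\varepsilon^{-1}\log^2n)$ | Linear sketches, $\varepsilon\le c/\log^{14}n$ |
| Theorem 2 | (this paper) | One-sided | $\Omega(\varepsilon^{-1}\log^2n/(\log\log n)^8)$ | Linear sketches, $\varepsilon\le10^{-4}$ |

The closest earlier argument is that of [10]. There, duality produces a diagonally heavy matrix with small row sums, and one application of a bound like Lemma 2 finishes the proof. For range queries, duality produces an approximation of the triangular matrix, whose difficulty is spread over $\log n$ scales. The work in Section 4 lies in gaining a factor for every *pair* of scales.

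Distributions that mix all scales are familiar from lower bounds for the greater-than function [3]. It is also known that approximating the triangular matrix to within a small constant in *every* entry requires rank $\Omega(\log^2n)$; see [2]. That bound rests on factorization norms, and needs control of the largest error or of the mean square error. A one-sided sketch controls only the mean error, so rare large errors are possible. Lemmas 4 and 6 are what handle them.

Finally, [5] shows that its own factorization framework cannot improve on $\log^{3/2}n$ by more than a factor $O(\log\log n)$. That result concerns a particular family of two-sided algorithms. Ours concern every linear sketch with the one-sided guarantee.

## 7. Conclusions

The second logarithm in the range query bound of Cormode and Muthukrishnan is the price of never underestimating. For $n^{-0.99}\le\varepsilon\le c/\log^{14}n$, no linear sketch with that guarantee improves on their construction by more than a constant factor. For larger $\varepsilon$, up to a small constant, none improves on it by more than a power of $\log\log n$.

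We have not determined whether such a $\log\log n$ saving is possible for constant $\varepsilon$. The optimal dependence on the failure probability also remains open, as does the size of one-sided sketches for multidimensional ranges.
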